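# Online Learning in Kernelized Markov Decision Processes of Arbitrary State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in episodic Markov decision processes (MDPs) whose mean reward and mean transition functions have bounded norms in a Reproducing Kernel Hilbert Space. Existing guarantees scale with the information gain of the kernel and are vacuous when the state dimension is large. We show that the state dimension can be removed altogether. For every analytic kernel, including the squared exponential, and any known additive noise law of bounded variance, posterior sampling has Bayes regret $O(H\tau^{3/4})$ over $\tau$ episodes of length $H$. A new sampling algorithm has the same expected regret on every fixed MDP. The constants do not depend on the state dimension, and the exponent $3/4$ is optimal. The constants grow exponentially with the norm of the transition function, which we show is unavoidable. If only each coordinate of the dynamics has bounded norm, the sample complexity for the squared exponential kernel in state dimension $m$ is $\exp(\Theta(\sqrt m))$. The proofs rest on a structural fact: once the noise is fixed, the norm bound confines everything the agent can reach to a set of small Kolmogorov width.

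## 1 INTRODUCTION

An online reinforcement learning (RL) agent controls an unknown MDP and is judged by its *regret*, the reward it loses relative to an optimal policy. With continuous states, it must generalize from the transitions it has seen to those it has not. Chowdhury and Gopalan (2019) obtained this generalization from a kernel. In their *kernelized MDP*, the mean reward and the mean next state have bounded norms in a Reproducing Kernel Hilbert Space (RKHS). The regret after $T$ steps is then $\tilde O(\gamma\sqrt T)$, where $\gamma$ is the maximum information gain.

The model is meant for large state spaces, but the information gain is small only in low dimension. Consider the Squared Exponential (SE) kernel $e^{-\|z-z'\|^2/2}$ and states in the unit ball of $\mathbb R^m$, with $m\ge T$. The Gram matrix of $T$ coordinate vectors is at least $(1-1/e)I$, so $\gamma$ is linear in $T$. Counting only the visited states does not help, since the noise alone can scatter them in this way.

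It has been unclear whether the analysis or the problem is at fault. Kernel regression has dimension-free guarantees, but kernel bandits do not. An RL agent chooses its own inputs, and even two actions generate $2^H$ trajectories, so one might expect it to face a bandit on the whole state-action space. Perdomo et al. (2021) asked whether continuous control admits dimension-free guarantees, and obtained them for linear systems.

This paper obtains them for nonlinear kernelized MDPs and finds the optimal rate. The key is that the outputs of the transition function become the next inputs of the kernel. A bound on the joint RKHS norm of all output coordinates, as assumed by Chowdhury and Gopalan, makes the map from features to next states a Hilbert–Schmidt operator. Such an operator improves the decay exponent of the Kolmogorov widths of a set by $1/2$, while an analytic feature map worsens it by arbitrarily little. For a fixed noise sequence, a few passes around this loop make the reachable set nearly finite-dimensional. The noise remains high-dimensional, but the agent does not choose it, so it costs only a dimension-free regression error.

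### Overview of Main Results

Below, $m$ is the state dimension, $\tau$ the number of episodes, $H$ their length, and $B_P$ the norm of the transition function.

**Result 1 (Dimension-free regret, informal).** *For an analytic kernel, the frequentist regret of Algorithm 1 and the Bayes regret of posterior sampling are $O(H\tau^{3/4})$, uniformly in $m$. For the SE kernel, no algorithm achieves a smaller exponent uniformly in $m$.*

To our knowledge, this is the first regret bound for this model that holds for a universal kernel and is free of the state dimension. It needs no coverage, mixing or low-dimensional structure, and the noise may be singular or absent. The norm $B_P$ takes over the role of the dimension.

**Result 2 (The price of the norm, informal).** *For the SE kernel, $e^{\Theta(B_P)}$ episodes are necessary and sufficient to reach a small constant regret per episode. If each coordinate of the transition function has norm $O(1)$, this number is $e^{\Theta(\sqrt m)}$.*

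The second statement determines the curse of dimensionality under the coordinate-wise assumption that is common in model-based RL (Sukhija et al., 2025). For kernels of finite smoothness, the answer depends on the action set.

**Result 3 (Matérn kernels, informal).** *With finitely many actions and smoothness $\nu>1$, the regret is $O(H\tau^{1-c})$ for some $c>0$ independent of $m$ and $H$. With one continuous action, no such $c$ exists.*

Note: These statements suppress the action dimension, the noise level and the Lipschitz constant of the future value. Result 2 also suppresses factors polynomial in $H$.

**Related Work.** The guarantees of Chowdhury and Gopalan (2019), Curi et al. (2020), Kakade et al. (2020), Sukhija et al. (2025) and Flynn et al. (2026) all scale with the information gain. For the SE kernel, such bounds are better than ours when $m$ is fixed and $T\to\infty$, and vacuous when $m$ is large. Perdomo et al. (2021) use Hilbert–Schmidt norms for linear dynamics with known quadratic costs. Hu and Simchi-Levi (2026) study a different model, in which transition *densities* lie in a Sobolev RKHS. Their exponent stays bounded away from one as $m$ grows, but their model gives every policy a bounded state density. For contextual bandits with finitely many actions, the dimension-free rate $T^{3/4}$ is due to Abe and Long (1999); see also Foster and Rakhlin (2020).

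Several of our tools have precedents. Fixing the noise sequence is the device of Ng and Jordan (2000). Decoupling a sampled model from the data it generates follows Russo and Van Roy (2016) and Zhang (2022), who also tilts the sampling distribution towards high values. Lattimore and György (2021) relate Bayesian arguments of this kind to mirror descent. Cohen and DeVore (2016) bounded widths under holomorphic maps with a loss of one in the exponent, which is too much for our purpose. Li and Zhang (2026) made the loss arbitrarily small, and our Lemma 6 is a quantitative form of their theorem. The covering argument for finite action sets is standard in the theory of exponential attractors (Efendiev et al., 2000).

## 2 PROBLEM STATEMENT

The state space is $\mathbb R^m$. The action space $\mathcal A\subset\mathbb R^n$ is compact, with $\|a\|\le A$ for all $a\in\mathcal A$. An MDP $M$ is given by a mean reward function $\overline R_M$ and a mean transition function $\overline P_M$. The true MDP $M_\star$ belongs to a known class $\mathcal M$. At period $h\le H$ of episode $l$, the agent is at the state-action pair $z_{l,h}=(s_{l,h},a_{l,h})$ and observes
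$$r_{l,h}=\overline R_\star(z_{l,h})+\epsilon_{l,h},\qquad s_{l,h+1}=\overline P_\star(z_{l,h})+w_{l,h}.$$
The transition noise $w_{l,h}$ has a known law $\mu$, common to all MDPs in $\mathcal M$. The initial states $s_{l,1}$ are arbitrary and fixed.

Let $V^M_{\pi,h}(s)$ be the expected reward that policy $\pi$ collects in $M$ during periods $h,\dots,H$, starting from $s$. Let $\pi_M$ be a deterministic optimal policy of $M$. The future value function is $U_h^M(y):=\mathbb E_{w\sim\mu}V^M_{\pi_M,h+1}(y+w)$.

**Assumption (A1).** There is a known $L$ such that, for all $M,M'\in\mathcal M$, all $z$ and all $h$,
$$\big|U_h^M(\overline P_M(z))-U_h^M(\overline P_{M'}(z))\big|\le L\,\|\overline P_M(z)-\overline P_{M'}(z)\|.$$
This holds if every $U_h^M$ is $L$-Lipschitz, as in Osband and Van Roy (2014) and Chowdhury and Gopalan (2019). The latter point out that their condition also amounts to knowing the noise law.

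**Regret.** If the agent uses policy $\pi_l$ in episode $l$, then after $T=\tau H$ steps
$$\mathrm{Regret}(T):=\sum_{l=1}^\tau\Big[V_l(M_\star)-V^{M_\star}_{\pi_l,1}(s_{l,1})\Big],\qquad V_l(M):=V^M_{\pi_M,1}(s_{l,1}).$$

**Notations.** Operators carry the Hilbert–Schmidt inner product and norm. We write $x\otimes y$ for the operator $u\mapsto\langle y,u\rangle x$. A function of $M$ is extended to distributions $\Phi$ on $\mathcal M$ by averaging; for example, $V_l(\Phi)=\mathbb E_{M\sim\Phi}V_l(M)$. The history before episode $l$ is $\mathcal F_{l-1}$. All selections are assumed measurable.

## 3 ALGORITHMS

### 3.1 Representing Uncertainty

Let $k$ be a continuous kernel on $\mathbb R^{m+n}$ with $k(z,z)\le1$. Let $\mathcal H$ be its RKHS and $\phi(z):=k(z,\cdot)$ its feature map. With the norm and noise bounds of Section 4.1, put
$$\Lambda^2:=B_R^2+\sigma_R^2+L^2(B_P^2+\sigma_P^2).$$
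We represent an MDP by a linear operator $\Theta_M:\mathcal H\to\mathbb R^{1+m}$ and rescale the observations to match:
$$\Theta_M\phi(z)=\Lambda^{-1}\big(\overline R_M(z),\,L\overline P_M(z)\big),\qquad Y_{l,h}:=\Lambda^{-1}(r_{l,h},\,Ls_{l,h+1}).$$
Uncertainty in episode $l$ is a distribution $\Phi_l$ on $\mathcal M$. We track its first two moments through $\Psi(M):=(\Theta_M,\Theta_M^*\Theta_M)$. Its mean and covariance are
$$\bar\Theta_l:=\mathbb E_{M\sim\Phi_l}\Theta_M,\qquad \Gamma_l:=\mathbb E_{M\sim\Phi_l}(\Theta_M-\bar\Theta_l)^*(\Theta_M-\bar\Theta_l).$$

### 3.2 MSRL Algorithm

Moment Sampling for RL (MSRL) runs online gradient descent on these moments. With $\phi=\phi(z_{l,h})$, $Y=Y_{l,h}$ and $v=\Gamma_l\phi$, define
$$g'_{l,h}:=\big(-Y\otimes v-(\bar\Theta_lv)\otimes\phi,\ \ v\otimes\phi\big),\qquad g''_{l,h}:=\big((\bar\Theta_l\phi-Y)\otimes\phi,\ \ 0\big).$$
The first gradient shrinks the covariance along the visited features. The second corrects the mean. The update is
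$$\hat\Psi_{l+1}:=\Psi(\Phi_l)-g_l,\quad g_l:=\sum_{h=1}^H(\alpha g'_{l,h}+\beta g''_{l,h}),\quad \alpha:=\frac1{10H},\quad\beta:=\frac1{2\sqrt{HT}}.\tag{1}$$

> **Algorithm 1 (MSRL).** Input: $\tau$ and $\eta>0$. Set $\hat\Psi_1=0$. For $l=1,\dots,\tau$:
> 1. Among finitely supported distributions on $\mathcal M$, choose $\Phi_l$ that minimizes $\frac12\|\Psi(\Phi)-\hat\Psi_l\|^2-\eta V_l(\Phi)$ to within $1/(16\tau^2)$.
> 2. Sample $M_l\sim\Phi_l$ and execute $\pi_l=\pi_{M_l}$ for the episode.
> 3. Compute $\hat\Psi_{l+1}$ by (1).

### 3.3 PSRL Algorithm

Posterior Sampling for RL (Osband et al., 2013) needs no tuning.

> **Algorithm 2 (PSRL).** Input: a prior for $M_\star$. For $l=1,2,\dots$:
> 1. Let $\Phi_l$ be the posterior law of $M_\star$ given $\mathcal F_{l-1}$.
> 2. Sample $M_l\sim\Phi_l$ and execute $\pi_l=\pi_{M_l}$ for the episode.

**Computational issues.** Both algorithms need a planner, and MSRL also optimizes over $\mathcal M$. Our claims concern statistical efficiency only.

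## 4 MAIN RESULTS

Proofs of the theorems are in the appendices.

### 4.1 Preliminaries and assumptions

**Regularity assumptions (A2).** Every $M\in\mathcal M$ satisfies $\|\overline R_M\|_{\mathcal H}\le B_R$ and $\sum_{i=1}^m\|\overline P_{M,i}\|_{\mathcal H}^2\le B_P^2$.

The second condition is that of Chowdhury and Gopalan (2019) for the multi-output kernel $k(z,z')\mathbb 1\{i=j\}$. It says that $\overline P_M=W_M\phi$ for an operator $W_M$ with $\|W_M\|\le B_P$.

**Noise assumptions (A3).** Each $w_{l,h}$ is independent of $M_\star$ and of everything up to the choice of $a_{l,h}$, with $\mathbb Ew_{l,h}=0$ and $\mathbb E\|w_{l,h}\|^2\le\sigma_P^2$. Given the same information, $\epsilon_{l,h}$ has mean zero and variance at most $\sigma_R^2$.

Here $\sigma_P^2$ is the total variance. If the states stay in a bounded set, $\sigma_P$ is at most its diameter. Noise of unit variance in every coordinate has $\sigma_P=\sqrt m$, which enters our bounds only through the factor $\Lambda$.

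**Reachable trace.** Fix $M\in\mathcal M$, an initial state $s_1$ and any noise sequence $w_1,w_2,\dots$. The *reachable sets* are
$$\mathcal Z_1:=\{s_1\}\times\mathcal A,\qquad\mathcal Z_{h+1}:=\big(w_h+W_M\phi(\mathcal Z_h)\big)\times\mathcal A.\tag{2}$$
For $0<q<1$, the *reachable trace* is
$$\kappa_q:=\sup\ \operatorname{tr}\Big[\big(\mathbb E\,\phi(z)\otimes\phi(z)\big)^q\Big].$$
The supremum is over $M$, $s_1$, the noise sequence, $h$, and all random points $z$ of $\mathcal Z_h$. Like the information gain, $\kappa_q$ measures the spectrum of the worst design. The designs are now limited to what the actions can reach under a single noise sequence.

**Kernel classes.** We call $k$ *$\rho$-analytic* if every $g\in\mathcal H$ extends holomorphically to $\{z+iy:z,y\in\mathbb R^{m+n},\ \|y\|<\rho\}$ and satisfies $|g|\le2\|g\|_{\mathcal H}$ there. For a stationary kernel $k(z,z')=\mathbb E_\omega e^{i\omega\cdot(z-z')}$, Cauchy–Schwarz gives
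$$|g(z+iy)|^2\le\|g\|_{\mathcal H}^2\,\mathbb E_\omega e^{-2\omega\cdot y}.$$
The last factor is $e^{2\|y\|^2}$ for the SE kernel. It is $(1-2\|y\|^2/b)^{-b}$ for the rational quadratic kernel $(1+\|z-z'\|^2/2b)^{-b}$. So both kernels are analytic, with $\rho$ independent of the dimension.

We call $k$ *$G$-Lipschitz* if $\|\phi(s,a)-\phi(s',a)\|\le G\|s-s'\|$. At unit length scale, the SE kernel has $G=1$, and the Matérn kernel with $\nu>1$ has $G^2=\nu/(\nu-1)$. For such kernels, backward induction shows that (A1) always holds with $L=GB_R\sum_{j=0}^{H-1}(GB_P)^j$. Thus $L$ hides no dependence on $m$.

### 4.2 Regret Bounds for MSRL and PSRL

**Theorem 1 (Frequentist regret bound for MSRL).** *Let (A1)–(A3) hold, let $1/3\le q<1$, and let $\kappa\ge\max\{1,\kappa_q\}$. Run MSRL with $1/\eta=\Lambda\kappa^{\frac1{1+q}}H\tau^{\frac{1+3q}{2+2q}}$. Then, for every $M_\star\in\mathcal M$,*
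$$\mathbb E[\mathrm{Regret}(T)]\le7\,\Lambda\,\kappa^{\frac1{1+q}}\,H\,\tau^{\frac{1+3q}{2+2q}}.\tag{3}$$

**Theorem 2 (Bayes regret of PSRL).** *Let (A1)–(A3) hold, and let $M_\star$ be drawn from any known prior on $\mathcal M$. Then the Bayes regret of PSRL satisfies (3) for all such $q$ and $\kappa$.*

**Proof Sketch for Theorems 1 and 2.**

(a) By (A1), the regret is controlled by the shortfall $V_l(M_\star)-V_l(\Phi_l)$ and the errors $\|(\Theta_{M_l}-\Theta_\star)\phi(z_{l,h})\|$.

(b) The squared distance between $\Psi(\Phi_l)$ and $\Psi(M_\star)$ is a potential of constant size in every dimension. It controls the shortfall, the prediction errors of the mean $\bar\Theta_l$, and the sum of $\|\Gamma_l\phi(z_{l,h})\|^2$.

(c) The sampled model may steer the agent to points where it deviates from the mean. Conditionally on the episode's noise, it can steer only within a set (2). The reachable trace bounds the cost of this correlation.

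### 4.3 Regret Bounds Free of the State Dimension

The next theorem is the core of the paper.

**Theorem 3 (Reachable traces are dimension-free).** *Let (A2) hold. There is an absolute constant $C$ such that the following hold for all $m$ and $H$.*

*(a) If $k$ is $\rho$-analytic, then $\kappa_{1/3}\le K:=\exp\big((2+B_P+n+A+1/\rho)^C\big)$.*

*(b) If $k$ is the SE kernel, then $\kappa_{1/2}\le\exp(B_P+A\sqrt n)$.*

*(c) If $k$ is $G$-Lipschitz and $\mathcal A$ is finite, then $\kappa_{(p+1)/(p+2)}\le9+8p$, where $p:=1+\log_2|\mathcal A|+CG^2B_P^2$.*

Substituting into (3) gives our main bounds.

**Corollary 1 (Dimension-free regret).** *Under (A1)–(A3), the expected regret of MSRL on every MDP in $\mathcal M$, and the Bayes regret of PSRL under every prior on $\mathcal M$, are at most*

*(a) $7\Lambda K^{3/4}H\tau^{3/4}$ for a $\rho$-analytic kernel;*

*(b) $7\Lambda e^{2(B_P+A\sqrt n)/3}H\tau^{5/6}$ for the SE kernel;*

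*(c) $7\Lambda(9+8p)H\tau^{1-1/(4p+6)}$ for a Lipschitz kernel and finitely many actions.*

**Interpretation of the bounds.** For the SE kernel, (a) has the optimal exponent of $\tau$, and (b) has the optimal form of dependence on $B_P$. The two dimensions play different roles: $n$ enters exponentially, and $m$ does not enter at all.

***Remark.*** One often models the increment, $s_{h+1}=s_h+\overline P_M(z_h)+w_h$. Theorems 1 and 2 keep their proofs if $Y$ records the increment and (A1) is stated for $U_h^M(s+\cdot)$. Given the noise, $s_h$ then lies in a translate of $\{HW_Mu:\|u\|\le1\}$, so (b) holds with $HB_P$ in the exponential. For the Euler scheme of a vector field over unit time, $HB_P$ is the norm of that vector field.

### 4.4 Lower Bounds

**Theorem 4 (Lower bounds).** *In each case below there is a class satisfying (A1)–(A3), with $B_R=1$, $\sigma_P\le1$, any $L\ge0$ and standard Gaussian reward noise, on which every algorithm has the stated worst-case expected regret.*

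*(a) Take the SE kernel, $\mathcal A=\{-1,1\}$, any $B_P$, $H\ge2$ and $m=\lceil\sqrt T\rceil$. The regret is at least $T^{3/4}/13$.*

*(b) Take the SE kernel, $\mathcal A=\{-1,1\}$, an integer $d\ge3$, $H=d+2$, $m\ge(d+1)^2$ and $B_P=5(d+1)$. The regret is at least $\tau/5$ for all $\tau\le e^{d/2}$. In this class, every coordinate of the transition function has norm at most $5$.*

*(c) Take the Matérn kernel with smoothness $\nu$, $\mathcal A=[-1,1]$, $B_P=1$, any $m$ and $H=m+1$. The regret is $\Omega\big(\tau^{(\nu+m)/(2\nu+m)}\big)$ as $\tau\to\infty$.*

By part (a) and Corollary 1(a), the minimax regret for the SE kernel, maximized over the state dimension with the other parameters fixed, is $\Theta(T^{3/4})$. There are no logarithmic factors. Part (b) gives the second half of the next corollary.

**Corollary 2 (Coordinate-wise norm bounds).** *Take the SE kernel and $\mathcal A=\{-1,1\}$. Suppose that the mean reward and each coordinate of the mean transition have norm at most $5$, and that each noise coordinate has variance at most $1$. Then $e^{O(\sqrt m)}(H(1+L)/\varepsilon)^6$ episodes suffice for expected regret at most $\varepsilon$ per episode. For $\varepsilon<1/5$, $e^{\Omega(\sqrt m)}$ episodes are necessary, even when $H\le\sqrt m+1$ and $L\le1$.*

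*Proof.* Apply Corollary 1(b) with $B_P=5\sqrt m$ and $\Lambda^2=26(1+L^2m)$. Apply Theorem 4(b) with $d=\lfloor\sqrt m\rfloor-1$. ∎

## 5 DISCUSSION

A kernelized MDP can be learned at a polynomial rate even when its information gain is linear. In high dimension, the difficulty is governed by the norm of the dynamics and the dimension of the actions.

Several questions remain open. Our bounds hold in expectation and require independent additive transition noise with a known law. The constant $K$ in the $\tau^{3/4}$ bound is larger than the $e^{\Omega(B_P)}$ we prove necessary. A factor $H^{1/4}$ separates Corollary 1(a) from Theorem 4(a). We also do not know the optimal exponent in Corollary 1(c).

# Appendices

## A PRELIMINARIES

### A.1 Results on Kernels and Covering Numbers

**(F1)** (Steinwart et al., 2006.) The functions $e_{\mathbf j}(x)=e^{-\|x\|^2/2}x^{\mathbf j}/\sqrt{\mathbf j!}$, $\mathbf j\in\mathbb N_0^d$, form an orthonormal basis of the SE RKHS on $\mathbb R^d$. By invariance of the kernel, any origin and any orthonormal axes may be used.

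**(F2)** (Sudakov's inequality; Vershynin, 2018, Section 7.4.) If $W:\mathcal H\to\mathbb R^m$ has Hilbert–Schmidt norm at most $B$, then $\{Wu:\|u\|\le1\}$ is covered by at most $\exp(C_0B^2/\delta^2)$ balls of radius $\delta$. The constant $C_0$ is absolute.

**(F3)** (Wendland, 2005, Chapter 10.) The RKHS of the Matérn kernel with smoothness $\nu$ on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm.

### A.2 A Result on Episodic MDPs

**Lemma 1 (Model errors bound value errors).** *Let $M\in\mathcal M$, and let $z_1,\dots,z_H$ be generated by $\pi=\pi_M$ in $M_\star$, starting from $s_1$. Then*
$$V^M_{\pi,1}(s_1)-V^{M_\star}_{\pi,1}(s_1)\le\sqrt2\,\Lambda\sum_{h=1}^H\mathbb E\|(\Theta_M-\Theta_\star)\phi(z_h)\|.$$

*Proof.* The argument is standard (Osband et al., 2013). Put $D_h=V^M_{\pi,h}-V^{M_\star}_{\pi,h}$ and $z=(s,\pi(s,h))$. The Bellman equations give
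$$D_h(s)=\big[\overline R_M(z)-\overline R_\star(z)\big]+\big[U_h^M(\overline P_M(z))-U_h^M(\overline P_\star(z))\big]+\mathbb E_wD_{h+1}(\overline P_\star(z)+w).$$
By (A1) and Cauchy–Schwarz, the two brackets sum to at most $\sqrt2\Lambda\|(\Theta_M-\Theta_\star)\phi(z)\|$. Iterate, using $D_{H+1}=0$. ∎

## B ANALYSIS OF MSRL AND PSRL

By (A2), $\|\Theta_M\|\le1$. Hence $\|\Psi(M)\|^2\le2$, $\|\bar\Theta_l\|\le1$ and $\operatorname{tr}\Gamma_l\le1$. By (A3), given $M_\star$ and everything up to $z_{l,h}$, the observation $Y_{l,h}$ has mean $\Theta_\star\phi(z_{l,h})$ and second moment at most $1$. Throughout this appendix,
$$\theta:=\frac{1-q}{2(1+q)}\in(0,1/4],\qquad\text{so that}\qquad1-\theta=\frac{1+3q}{2+2q}.$$

### B.1 Decoupling and the Moment Potential

**Lemma 2 (Decoupling).** *Let $\Delta$ be a random operator with domain $\mathcal H$, and let $\phi$ be a random vector in the unit ball of $\mathcal H$. The two may be dependent. Put $\Gamma=\mathbb E\Delta^*\Delta$ and $\Sigma=\mathbb E\phi\otimes\phi$. If $\operatorname{tr}\Gamma\le1$, then*
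$$\mathbb E\|\Delta\phi\|\le(\operatorname{tr}\Sigma^q)^{\frac1{1+q}}\big(\mathbb E\|\Gamma\phi\|^2\big)^\theta.$$

*Proof.* Let $(u_i)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Put $c_i=\langle u_i,\Gamma u_i\rangle=\mathbb E\|\Delta u_i\|^2$. Expanding $\phi$ and applying Cauchy–Schwarz to each term gives
$$\mathbb E\|\Delta\phi\|\le\sum_i\mathbb E\big[|\langle\phi,u_i\rangle|\,\|\Delta u_i\|\big]\le\sum_i\sqrt{\lambda_ic_i}.$$
The exponents $\theta$, $\frac12-2\theta$ and $\frac1{1+q}$ are nonnegative and sum to one, and
$$\sqrt{\lambda_ic_i}=(\lambda_ic_i^2)^\theta\,c_i^{\frac12-2\theta}\,(\lambda_i^q)^{\frac1{1+q}}.$$
Apply Hölder's inequality. It remains to note that $\sum_ic_i\le1$ and $\sum_i\lambda_ic_i^2\le\sum_i\lambda_i\|\Gamma u_i\|^2=\mathbb E\|\Gamma\phi\|^2$. ∎

Write $\phi_{l,h}=\phi(z_{l,h})$ and define
$$X_0:=\sum_l\mathbb E[V_l(M_\star)-V_l(\Phi_l)],\quad X_1:=\sum_{l,h}\mathbb E\|\Gamma_l\phi_{l,h}\|^2,\quad X_2:=\sum_{l,h}\mathbb E\|(\bar\Theta_l-\Theta_\star)\phi_{l,h}\|^2.$$
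For PSRL, expectations include the draw of $M_\star$. In that case $\eta$ is as in Theorem 1, and we define $\hat\Psi_l$ by (1) and $\hat\Psi_1=0$. Both are used only in the analysis.

**Lemma 3 (Moment potential).** *For both algorithms,*
$$\eta X_0+\frac{X_1}{20H}+\frac{X_2}{2\sqrt{HT}}\le3.$$

*Proof.* Write $\Psi_l=\Psi(\Phi_l)$, $\Psi_\star=\Psi(M_\star)$ and $D(\Psi)=\frac12\mathbb E\|\Psi-\Psi_\star\|^2$. We first show that
$$\eta\,\mathbb E[V_l(M_\star)-V_l(\Phi_l)]\le D(\hat\Psi_l)-D(\Psi_l)+1/\tau.\tag{4}$$

For PSRL, the left side is zero. Also $D(\Psi_l)\le D(\hat\Psi_l)$, because $\Psi_l=\mathbb E[\Psi_\star\mid\mathcal F_{l-1}]$ and $\hat\Psi_l$ is $\mathcal F_{l-1}$-measurable. So (4) holds.

For MSRL, compare $\Phi_l$ with $(1-t)\Phi_l+t\delta_{M_\star}$ in step 1. Since $\|\Psi_\star-\Psi_l\|^2\le8$,
$$\eta[V_l(M_\star)-V_l(\Phi_l)]\le\langle\Psi_l-\hat\Psi_l,\Psi_\star-\Psi_l\rangle+4t+\frac1{16\tau^2t}.$$
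The inner product is at most $\frac12\|\hat\Psi_l-\Psi_\star\|^2-\frac12\|\Psi_l-\Psi_\star\|^2$. Taking $t=1/(8\tau)$ gives (4).

Next, the update (1) gives
$$\mathbb E\langle g_l,\Psi_l-\Psi_\star\rangle=D(\Psi_l)-D(\hat\Psi_{l+1})+\tfrac12\mathbb E\|g_l\|^2.\tag{5}$$
Fix $(l,h)$ and drop these indices. For every $M$,
$$\langle g',\Psi(M)\rangle=\big\langle(\Theta_M-\bar\Theta)v,\ \Theta_M\phi-Y\big\rangle-\langle\bar\Theta v,Y\rangle.$$
The last term does not depend on $M$. Averaging the first term over $M\sim\Phi_l$, with $\phi$, $v$ and $Y$ held fixed, gives $\langle v,\Gamma\phi\rangle=\|v\|^2$. At $M=M_\star$, the first term has conditional mean zero. Therefore
$$\mathbb E\langle g',\Psi_l-\Psi_\star\rangle=\mathbb E\|\Gamma\phi\|^2.$$
Similarly,
$$\mathbb E\langle g'',\Psi_l-\Psi_\star\rangle=\mathbb E\langle\bar\Theta\phi-Y,(\bar\Theta-\Theta_\star)\phi\rangle=\mathbb E\|(\bar\Theta-\Theta_\star)\phi\|^2.$$

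We have $\|g'\|^2\le\big((1+\|Y\|)^2+1\big)\|v\|^2$ and $\|g''\|^2\le(1+\|Y\|)^2$. The conditional mean of $(1+\|Y\|)^2$ is at most $4$. Since $g_l$ is a sum of $2H$ terms,
$$\tfrac12\sum_l\mathbb E\|g_l\|^2\le5H\alpha^2X_1+4H\beta^2T=\tfrac\alpha2X_1+1.$$
Add (4) and (5), sum over $l$, and use $D(\hat\Psi_1)\le1$. This gives $\eta X_0+\alpha X_1+\beta X_2\le3+\alpha X_1/2$, which is the claim. ∎

### B.2 Regret Analysis: Proof of Theorems 1 and 2

Fix $(l,h)$. Condition on $\mathcal F_{l-1}$, on $M_\star$, and on the whole noise sequence $w_{l,1},\dots,w_{l,H}$. Under this conditioning, $M_l$ still has law $\Phi_l$, and $z_{l,h}$ lies in a fixed reachable set (2).

Lemma 2 therefore applies conditionally, with $\Delta=\Theta_{M_l}-\bar\Theta_l$, $\Gamma=\Gamma_l$ and $\operatorname{tr}\Sigma^q\le\kappa$. Removing the conditioning and summing, Jensen's inequality gives
$$\sum_{l,h}\mathbb E\|(\Theta_{M_l}-\bar\Theta_l)\phi_{l,h}\|\le\kappa^{\frac1{1+q}}T^{1-\theta}X_1^\theta.$$
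Since $\mathbb EV_l(M_l)=\mathbb EV_l(\Phi_l)$, Lemma 1, the triangle inequality and Cauchy–Schwarz give
$$\mathbb E[\mathrm{Regret}(T)]\le X_0+\sqrt2\Lambda\Big(\kappa^{\frac1{1+q}}T^{1-\theta}X_1^\theta+\sqrt{TX_2}\Big).$$
Put $x=X_1/H$ and $y=X_2/\sqrt{HT}$. Then $T^{1-\theta}X_1^\theta=H\tau^{1-\theta}x^\theta$ and $\sqrt{TX_2}=H\tau^{3/4}\sqrt y\le H\tau^{1-\theta}\sqrt y$. By Lemma 3 and the choice of $\eta$,
$$\eta\,\mathbb E[\mathrm{Regret}(T)]\le3+\Big(\sqrt2\,x^\theta-\frac x{20}\Big)+\Big(\sqrt{2y}-\frac y2\Big).$$
Since $\theta\le1/4$, the first bracket is at most $3$. The second is at most $1$. This proves (3). ∎

## C ANALYSIS OF THE REACHABLE SETS

Fix $M$, the initial state and the noise sequence, and write $W=W_M$.

### C.1 Thin Sets

**Definition 1.** Let $p>0$ and $S\ge1$. A subset $X$ of a Hilbert space is *$(p,S)$-thin* if, for every $0<\delta\le1$, some subspace of dimension at most $S\delta^{-p}$ is within distance $\delta$ of every point of $X$.

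Thus $1/p$ is the decay exponent of the Kolmogorov widths of $X$. By adding subspaces, a union of $N$ such sets is $(p,NS)$-thin.

**Lemma 4 (Thin sets have small trace).** *Let $\phi$ be a random point of a $(p,S)$-thin subset of the unit ball, and let $\Sigma=\mathbb E\phi\otimes\phi$. Then*
$$\operatorname{tr}\Sigma^q\le1+2S^{2q/p}\sum_{N\ge1}N^{-q(1+2/p)}.$$

*Proof.* Let $1\ge\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. For any subspace $E$ of dimension at most $N$, we have $\sum_{i>N}\lambda_i\le\mathbb E\operatorname{dist}(\phi,E)^2$. Hence $\sum_{i>N}\lambda_i\le(S/N)^{2/p}$; for $N<S$ this follows from $\operatorname{tr}\Sigma\le1$. It follows that $\lambda_{2N+1}\le\lambda_{2N}\le S^{2/p}N^{-1-2/p}$. Raise this to the power $q$ and sum. ∎

**Lemma 5 (The dynamics gain one half).** *If $X\subset\mathcal H$ is $(p,S)$-thin, then $WX$ is $(p',S+B_P^2)$-thin, where $1/p'=1/p+1/2$. If $X$ is any subset of the unit ball, then $WX$ is $(2,1+B_P^2)$-thin.*

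*Proof.* Write $\delta=\delta_1\delta_2$, where $\delta_1=\delta^{p'/p}$ and $\delta_2=\delta^{p'/2}$. Let $E$ be a subspace within $\delta_1$ of $X$, with $\dim E\le S\delta^{-p'}$. Let $F$ be spanned by the left singular vectors of $W$ whose singular values exceed $\delta_2$. Then $\dim F\le B_P^2\delta^{-p'}$.

Each $x\in X$ equals $e+u$ with $e\in E$ and $\|u\|\le\delta_1$, and $Wu$ is within $\delta_1\delta_2$ of $F$. So $Wx$ is within $\delta$ of $WE+F$. For the second claim, take $E=\{0\}$, $\delta_1=1$ and $\delta_2=\delta$. ∎

The exponent in the next lemma is due to Li and Zhang (2026). We give a proof because we need constants that are uniform in the dimension. Its localization and dyadic decomposition follow Cohen and DeVore (2016).

**Lemma 6 (Analytic features lose little).** *Let $k$ be $\rho$-analytic and let $0<p<p'\le4$. Let $X\subset\mathbb R^{m+n}$ be $(p,S)$-thin with $\|x\|\le R$ on $X$, and let $c\in\mathbb R^{m+n}$. Then $c+X$ is a union of at most $\exp\big((2+S+R+1/\rho)^{C'}\big)$ sets whose images under $\phi$ are $(p',32)$-thin. The constant $C'$ depends only on $p$ and $p'$.*

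*Proof.* Put $\vartheta=\sqrt{p/p'}<1$ and $b=\sqrt{pp'}>p$, so that $b/\vartheta=p'$. Adding the subspaces of Definition 1 for $\delta=1,\frac12,\dots,2^{-j}$ gives nested subspaces $E_j$ within $2^{-j}$ of $X$, with
$$\dim E_j\le d_j:=\frac{S2^{jp}}{1-2^{-p}}.$$
These subspaces stabilize at a subspace $E$ that contains $X$. Let $j_0\ge1$ be the least integer with
$$\sum_{j\ge j_0}4\cdot2^{-(1-\vartheta)j}<\rho\qquad\text{and}\qquad\sum_{j\ge j_0}d_j2^{-bj}\le\frac12.\tag{6}$$
Both series are geometric. So $2^{j_0}$ is at most a power of $2+S+1/\rho$, with an exponent that depends only on $p$ and $p'$.

*The pieces.* Partition the ball of radius $R$ in $E_{j_0}$ into at most $(1+4R2^{j_0})^{d_{j_0}}$ cells of diameter at most $2^{-j_0}$. Split $X$ according to the cell that contains the projection of a point onto $E_{j_0}$. The number of pieces is as claimed.

Fix a piece and a point $x^0$ in it. Put $F_{j_0}=E_{j_0}$, and $F_j=E_j\ominus E_{j-1}$ for $j>j_0$. Every $x$ in the piece has a finite orthogonal decomposition
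$$x-x^0=\sum_{j\ge j_0}x_j,\qquad x_j\in F_j,\qquad\|x_j\|\le4\cdot2^{-j}.$$
For $j=j_0$, the bound follows from the diameter of the cell. For $j>j_0$, it holds because $x$ and $x^0$ are both within $2^{-(j-1)}$ of $E_{j-1}$.

*The approximating subspace.* Choose coordinates on $E$ adapted to the spaces $F_j$. Give weight $j$ to each coordinate of $F_j$, and let the weight of a monomial be the sum of the weights of its factors. For an integer $J\ge1$, the number of monomials of weight less than $J$ is at most
$$2^{b(J-1)}\sum_{\text{monomials}}2^{-b\cdot\text{weight}}=2^{b(J-1)}\prod_{j\ge j_0}(1-2^{-bj})^{-\dim F_j}\le2\cdot2^{b(J-1)}.$$
The last step uses (6) and the inequality $\prod_i(1-t_i)\ge1-\sum_it_i$.

By Cauchy's estimates, each Taylor coefficient of $u\mapsto g(c+x^0+u)$, $u\in E$, is a bounded linear functional of $g\in\mathcal H$. Let $\mathcal H_J$ be spanned by the representers of the coefficients of weight less than $J$. Then $\dim\mathcal H_J\le2\cdot2^{b(J-1)}$.

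*The error.* Let $g\perp\mathcal H_J$ with $\|g\|_{\mathcal H}\le1$, and define
$$\psi(t):=g\Big(c+x^0+\sum_{j\ge j_0}t^jx_j\Big).$$
For $|t|\le2^\vartheta$, the argument has imaginary part of norm less than $\rho$, by (6). So $\psi$ is holomorphic and bounded by $2$ on this disc. A monomial of weight $i$ contributes a multiple of $t^i$, so $\psi$ vanishes to order $J$ at zero. The Schwarz lemma gives
$$|g(c+x)|=|\psi(1)|\le2\cdot2^{-\vartheta J}.$$
Taking the supremum over $g$ shows that $\operatorname{dist}(\phi(c+x),\mathcal H_J)\le2\cdot2^{-\vartheta J}$.

Given $\delta\le1$, take $J=\lceil\vartheta^{-1}\log_2(2/\delta)\rceil$. The distance is then at most $\delta$, and $\dim\mathcal H_J\le2(2/\delta)^{p'}\le32\delta^{-p'}$. ∎

### C.2 Analytic Kernels: Proof of Theorem 3(a)

Put $S=32+B_P^2+n$ and $R=B_P+A$. Let $N$ be the largest of the bounds on the number of pieces in Lemma 6 for $(p,p')=(\frac4{i+1},\frac4i)$, $i=1,\dots,5$. We prove the following by induction on $i=1,\dots,5$.

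*For every $h$, the set $\phi(\mathcal Z_h)$ is a union of at most $N^i$ sets, each of which is $(4/i,32)$-thin.*

Fix $i$, and first let $h\ge2$. The set $W\phi(\mathcal Z_{h-1})$ is a union of at most $N^{i-1}$ sets $X$, each $(\frac4{i+1},32+B_P^2)$-thin. For $i=1$, this is the second claim of Lemma 5. For $i>1$, it follows from the induction hypothesis and the first claim, because $\frac{i-1}4+\frac12=\frac{i+1}4$.

Each product $X\times\mathcal A$ is $(\frac4{i+1},S)$-thin and lies in the ball of radius $R$. By (2), $\mathcal Z_h$ is the union of the translates of these products by $(w_{h-1},0)$. Applying Lemma 6 to each of them proves the statement for $h\ge2$. For $h=1$, apply Lemma 6 directly to the translate of $\{0\}\times\mathcal A$ by $(s_1,0)$.

Taking $i=5$ shows that every $\phi(\mathcal Z_h)$ is $(4/5,32N^5)$-thin. For $p=4/5$ and $q=1/3$, we have $q(1+2/p)=7/6>1$. Lemma 4 now gives
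$$\kappa_{1/3}\le1+14\,(32N^5)^{5/6},$$
which has the stated form. ∎

### C.3 The SE Kernel: Proof of Theorem 3(b)

Each $\mathcal Z_h$ lies in a translate of $\{Wu:\|u\|\le1\}\times\mathcal A$. Move the origin to remove the translation. Take the state axes along the left singular vectors of $W$, with singular values $\varsigma_i$. We discard any coordinate that vanishes on this set, together with the basis functions of (F1) that involve it.

Put $b_i=\varsigma_i^2/B_P$ for state coordinates and $b_i=A/\sqrt n$ for action coordinates. Let $Q=B_P+A\sqrt n$. The state part of each $x\in\mathcal Z_h$ satisfies $\sum_ix_i^2/\varsigma_i^2\le1$. Therefore, summing over all coordinates,
$$\sum_ib_i\le Q\qquad\text{and}\qquad\sum_i\frac{x_i^2}{b_i}\le Q.$$
Define weights $\omega_{\mathbf j}=\prod_i\big(b_i/(1+b_i)\big)^{j_i}$. Summing geometric and exponential series gives
$$\sum_{\mathbf j}\omega_{\mathbf j}=\prod_i(1+b_i)\le e^Q,\qquad\sum_{\mathbf j}\frac{e_{\mathbf j}(x)^2}{\omega_{\mathbf j}}=\exp\Big(\sum_i\frac{x_i^2}{b_i}\Big)\le e^Q.$$
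Let $x$ be a random point of $\mathcal Z_h$, and let $\Sigma=\mathbb E\phi(x)\otimes\phi(x)$. Then $\langle e_{\mathbf j},\Sigma^{1/2}e_{\mathbf j}\rangle\le\|\Sigma^{1/2}e_{\mathbf j}\|=(\mathbb Ee_{\mathbf j}(x)^2)^{1/2}$. By Cauchy–Schwarz,
$$\operatorname{tr}\Sigma^{1/2}\le\Big(\sum_{\mathbf j}\omega_{\mathbf j}\Big)^{1/2}\Big(\mathbb E\sum_{\mathbf j}\frac{e_{\mathbf j}(x)^2}{\omega_{\mathbf j}}\Big)^{1/2}\le e^Q.\qquad∎$$

### C.4 Lipschitz Kernels: Proof of Theorem 3(c)

Let $N_h(\delta)$ be the least number of balls of radius $\delta$ that cover $\phi(\mathcal Z_h)$. Then $N_h(1)=1$ and $N_1(\delta)\le|\mathcal A|$.

By (F2), the image under $W$ of a ball of radius $\delta$ is covered by $\exp(4C_0G^2B_P^2)$ balls of radius $\delta/(2G)$. Translate one of these by $w_h$ and pair it with an action. Its image under $\phi$ lies in a ball of radius $\delta/2$. Hence $N_{h+1}(\delta/2)\le2^pN_h(\delta)$ if $C$ is large enough.

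Induction on $j$ gives $N_h(2^{-j})\le2^{pj}$ for all $h$. The spans of the centers show that $\phi(\mathcal Z_h)$ is $(p,2^p)$-thin. For $q=(p+1)/(p+2)$, we have $q(1+2/p)=1+1/p$. Lemma 4 then gives $\kappa_q\le1+8(1+p)$. ∎

## D LOWER BOUNDS: PROOF OF THEOREM 4

In each class below, all MDPs share one transition function, so (A1) holds for every $L\ge0$.

### D.1 The Exponent 3/4: Part (a)

We adapt the contextual bandit argument of Abe and Long (1999). Let $\overline P=0$ and $s_{l,1}=0$. Let $\mu$ be uniform on the $2m$ signed coordinate vectors. For $\xi\in\{-1,1\}^m$, define
$$\overline R_\xi(s,a)=m^{-1/2}\sum_{i=1}^m\xi_i\,s_i\,a\,e^{-(\|s\|^2+a^2)/2}.$$
This function has norm $1$ by (F1), and it vanishes at period $1$. At later periods the state is a fresh draw from $\mu$. If it lies on axis $i$, the two actions have mean rewards $\pm\Delta$, where $\Delta=1/(e\sqrt m)$. Flipping $\xi_i$ exchanges these two means.

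Let $\xi'$ be $\xi$ with coordinate $i$ flipped. Axis $i$ is visited at most $T/m$ times in expectation. So the Kullback–Leibler (KL) divergence between the laws of the run under $\xi$ and $\xi'$ is at most $2\Delta^2T/m\le2/e^2$. By Pinsker's inequality, their total variation distance is at most $1/e$.

For a state $s$ on axis $i$, the action $\pi_l(s,h)$ is wrong under exactly one of $\xi$ and $\xi'$. The two error probabilities therefore sum to at least $1-1/e$. Each error costs $2\Delta$. Averaging over $\xi$, and using $m\le2\sqrt T$ and $H-1\ge H/2$, the regret is at least
$$\tau(H-1)\Delta(1-1/e)\ge T^{3/4}/13.\qquad∎$$

### D.2 Hidden Rewards

The next lemma is the usual needle-in-a-haystack argument; compare Scarlett et al. (2017).

**Lemma 7.** *Consider finitely many MDPs with common deterministic transitions, a common initial state and mean rewards $\overline R_v$. Suppose that:*

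1. *all $\overline R_v$ equal the same constant on the pairs reachable before period $H$;*
2. *on $\mathcal Z_H$, each $\overline R_v$ is nonnegative and has maximum $\Delta$;*
3. *on $\mathcal Z_H$, the average of $\overline R_v$ over $v$ is at most $\varepsilon\Delta$.*

*Then every algorithm has expected regret at least $\tau\Delta\big(1-\varepsilon-\frac12\Delta\sqrt{\varepsilon\tau}\big)$ for some $v$.*

*Proof.* Put $Z_v=\sum_l\overline R_v(z_{l,H})\in[0,\tau\Delta]$. The expected regret under $v$ is $\tau\Delta-\mathbb E_vZ_v$. Let $\mathbb P_0$ be the law of the run when the mean reward at period $H$ is replaced by zero. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=\frac12\mathbb E_0\sum_l\overline R_v(z_{l,H})^2\le\frac\Delta2\,\mathbb E_0Z_v.$$
Pinsker's inequality gives $\mathbb E_vZ_v\le\mathbb E_0Z_v+\frac12\tau\Delta\sqrt{\Delta\mathbb E_0Z_v}$. The average of $\mathbb E_0Z_v$ over $v$ is at most $\varepsilon\tau\Delta$. Average over $v$ and apply Jensen's inequality. ∎

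### D.3 Exponential Dependence on the Norm: Part (b)

The state consists of a clock $c\in\mathbb R^{d+1}$, a register $x\in\mathbb R^d$ and a display $y\in(\mathbb R^d)^d$. These use $(d+1)^2$ coordinates, and any others stay at zero. There is no transition noise, and
$$\overline P(z)=e^{(3-\|z\|^2)/2}\Big((0,c_1,\dots,c_d),\ \ \big(a/\sqrt d,\,x_1,\dots,x_{d-1}\big),\ \ (c_{d+1}x,\dots,c_{d+1}x)\Big).$$
By (F1), each coordinate has norm at most $e^{3/2}<5$. So (A2) holds with $B_P=5(d+1)$.

Start with $c=(1,0,\dots,0)$, $x=d^{-1/2}(1,\dots,1)$ and $y=0$. By induction, at each period $h\le d+1$ the clock is the $h$-th coordinate vector, $x\in\{\pm d^{-1/2}\}^d$, $y=0$ and $\|z\|^2=3$. At period $H=d+2$ we have $c=0$, $\|x\|=1$ and
$$y=y(u):=d^{-1/2}(u,\dots,u),\qquad\text{where }u=(a_d,\dots,a_1).$$

For $v\in\{-1,1\}^d$, let $\overline R_v=k(\cdot,z_v)$, where $z_v$ has display $y(v)$ and all other coordinates zero. This function has norm $1$. Before period $H$, it equals $e^{-(3+d)/2}$. At period $H$, it equals $e^{-1-2j}$, where $j$ is the Hamming distance between $u$ and $v$. Its average over $v$ at that period is
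$$e^{-1}\Big(\frac{1+e^{-2}}2\Big)^d\le e^{-1}e^{-d/2}.$$
Apply Lemma 7 with $\Delta=1/e$ and $\varepsilon=e^{-d/2}$. For $d\ge3$ and $\tau\le e^{d/2}$, the regret is at least
$$\frac\tau e\Big(1-e^{-3/2}-\frac1{2e}\Big)\ge\frac\tau5.\qquad∎$$

### D.4 Matérn Kernels with a Continuous Action: Part (c)

Constants here may depend on $m$ and $\nu$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]^{m+1}$. Start every episode at $0$, use no transition noise, and set
$$\overline P(s,a)=b\,\chi(s,a)\,(a,s_1,\dots,s_{m-1}).$$
By (F3), this has norm at most $1$ for a small enough $b\in(0,1]$. At period $H=m+1$, the state is $(ba_m,b^2a_{m-1},\dots,b^ma_1)$, which ranges over an $m$-dimensional box. At earlier periods, the last coordinate of the state is zero.

For small $\delta$, choose $N\asymp\delta^{-m}$ points $x_v$ of this box that are more than $2\delta$ apart and have last coordinate at least $b^m/2$. Let $\psi$ be a smooth function supported in the unit ball of $\mathbb R^{m+1}$, with $0\le\psi\le\psi(0)=1$. Define
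$$\overline R_v(z)=\Delta\,\psi\big((z-(x_v,0))/\delta\big).$$
By (F3) and scaling, this function has norm $O(\Delta\delta^{-\nu})$. So we may take $\Delta\asymp\delta^\nu$.

The supports of these functions are disjoint and avoid all pairs reachable before period $H$. Lemma 7 therefore applies with $\varepsilon=1/N$. Let $\delta$ be a small multiple of $\tau^{-1/(2\nu+m)}$, so that $N\ge4$ and $\Delta^2\tau\le N$. The regret is then at least
$$\tau\Delta/4\asymp\tau^{(\nu+m)/(2\nu+m)}.\qquad∎$$
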